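# A Short Proof of the Approximation Theorem for Security Values of MinSup Problems with Quasi-variational Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lignola and Morgan showed that, under convergence and coercivity assumptions on the data, the security value of a MinSup problem with finite-dimensional quasi-variational inequality constraints is an iterated limit of the values of regularized perturbed problems. We give a self-contained proof of about one page, which uses six of their assumptions and treats both versions of the theorem at once. The main observation is that these assumptions force the follower's strategy set to be compact. The inner limit must be read as a lower or an upper limit, since an example shows that it may fail to exist. Under the same assumptions, it does exist for all but countably many tolerances on each ray.

## 1 Introduction

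In a pessimistic two-stage model, a leader chooses a strategy while guarding against the worst reaction of a follower. We work in the setting of Lignola and Morgan [7]. The leader's set $H$ is a nonempty closed subset of a Hausdorff space $X$, and the follower's set $K\subseteq\mathbb R^h$ is nonempty, closed and convex. The data, all defined on $H\times K$, are a function $A$ with values in $\mathbb R^h$, a map $S$ whose values are nonempty subsets of $K$, and a function $f$ with values in $\mathbb R\cup\{-\infty\}$. The reactions to $x\in H$ and the *security value* are

$$\mathcal Q(x)=\{u\in S(x,u):\ \langle A(x,u),u-w\rangle\le0\ \ \forall\,w\in S(x,u)\},\qquad \omega=\inf_{x\in H}\sup_{u\in\mathcal Q(x)}f(x,u).$$

Perturbed data $A_n,S_n,f_n$ of the same kind give reaction sets $\mathcal Q_n(x)$. As in [7], all reaction sets are supposed nonempty.

The perturbed security values need not converge to $\omega$ [7, Example 3.1]. One therefore takes a pair $\varepsilon=(\varepsilon_1,\varepsilon_2)$ of positive tolerances and sets

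$$\mathcal Q^n_\varepsilon(x)=\{u\in K:\ \langle A_n(x,u),u-w\rangle\le\varepsilon_1\ \ \forall\,w\in S_n(x,u),\ \ d(u,S_n(x,u))\le\varepsilon_2\}.$$

The set $\mathfrak S^n_\varepsilon(x)$ is defined in the same way with strict inequalities. The corresponding values are

$$\omega^n_\varepsilon=\inf_{x\in H}\sup_{u\in\mathcal Q^n_\varepsilon(x)}f_n(x,u),\qquad \sigma^n_\varepsilon=\inf_{x\in H}\sup_{u\in\mathfrak S^n_\varepsilon(x)}f_n(x,u),$$

so that $\sigma^n_\varepsilon\le\omega^n_\varepsilon$. We write $\mathcal Q_\varepsilon(x)$ and $\omega_\varepsilon$ for the analogues of $\mathcal Q^n_\varepsilon(x)$ and $\omega^n_\varepsilon$ built from the unperturbed data.

The main result of [7], Proposition 4.4, states under either of two lists of eleven assumptions that

$$\omega=\lim_{\varepsilon\to0}\lim_n\omega^n_\varepsilon=\lim_{\varepsilon\to0}\lim_n\sigma^n_\varepsilon.\tag{1}$$

The argument in [7] bounds the lower and upper limits in $n$, and (1) has to be understood as holding for both of them. Indeed, the inner limits may fail to exist for arbitrarily small $\varepsilon$ (Example 4.1).

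Regularizations of this type go back to the work of Loridan and Morgan on Stackelberg problems [9]. See [4] for a survey, [8] for quasi-equilibrium constraints, and [10] for a recent scheme with unperturbed data and an optimization problem at the lower level. Convergence of MinSup values is also a subject of the theory of lopsided convergence [1], [12].

The only earlier proof of (1) known to us is that of [7]. It compares the perturbed values with the unperturbed regularized ones (Propositions 4.1, 4.2 and 4.3 there), and then compares these with $\omega$ (Proposition 3.1). Each of the four propositions makes its own passage to the limit in the lower-level problem, using a lemma whose proof is referred to another paper.

We shorten this route in three ways.

- Three assumptions common to both lists already make $K$ compact. This removes the distinction between the two versions. It also supplies a boundedness property without which Propositions 4.2 and 4.3 of [7] fail (Example 3.1).
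- The passage to the limit at the lower level is made once, for a residual function.
- The perturbed values are compared directly with $\omega$, so no intermediate problem is needed.

Several ingredients are known. The residual is built on Auslender's gap function [2]; see [13] for gap functions of quasi-variational inequalities. Lemma 2.1 is a special case of the perturbed form of Berge's maximum theorem [3], [6], [5], and we prove it in full. The two selection arguments in Theorem 3.1 follow the pattern of [1], [9] and [7].

The complete proof consists of Lemma 2.1, Lemma 3.1 and Theorem 3.1. Section 3 also treats variational inequalities with $K$ possibly unbounded, and Section 4 examines the inner limits.

## 2 Preliminaries

For sets $C_n\subseteq\mathbb R^h$, the set $\liminf_nC_n$ consists of the limits of sequences $w_n\in C_n$, and $\limsup_nC_n$ consists of their cluster points. Both sets are closed. Inequalities in $\mathbb R^2$, strict or not, are meant componentwise.

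We use the following assumptions, with the labels they have in [7]. All six occur in both lists of [7, Proposition 4.4].

$L_3)$ If $(x_n,u_n)\to(x,u)$ in $H\times K$, then $\limsup_nS_n(x_n,u_n)\subseteq S(x,u)\subseteq\liminf_nS_n(x_n,u_n)$.

$L_6)$ If $(x_n,u_n)\to(x,u)$ in $H\times K$, then $A_n(x_n,u_n)\to A(x,u)$.

$U_1)$ For each $t\in\mathbb R$, some compact set $Y_t\subseteq\mathbb R^h$ contains $\{u\in K:-f(x,u)\le t\}$ for all $x\in H$.

$U_3)$ For each $t\in\mathbb R$, some sequentially compact set $W_t\subseteq X\times\mathbb R^h$ contains $\{(x,u)\in H\times K:f_n(x,u)\le t\}$ for all $n$.

$U_4)$ If $(x_n,u_n)\to(x,u)$ in $H\times K$, then $f(x,u)\le\liminf_nf_n(x_n,u_n)$.

$U_5)$ Each $x\in H$ is the limit of a sequence $(x_n)_n$ in $H$ such that $\limsup_nf_n(x_n,u_n)\le f(x,u)$ whenever $u_n\to u$ in $K$.

A convergent sequence defined only for infinitely many $n$ can be completed by putting its limit at the missing indices. Hence $L_3)$, $L_6)$, $U_4)$, the inequality in $U_5)$ and Lemma 2.1 below also apply along subsequences.

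Define the *residual*

$$R_n(x,u)=\Big(\sup_{w\in S_n(x,u)}\langle A_n(x,u),u-w\rangle,\ \ d(u,S_n(x,u))\Big),$$

and define $R$ likewise from $A$ and $S$. Applied to a constant sequence, $L_3)$ gives $S(x,u)=\liminf_nS_n(x,u)$, so $S(x,u)$ is closed. Therefore, as subsets of $K$,

$$\mathcal Q(x)=\{R(x,\cdot)\le0\},\qquad \{R_n(x,\cdot)<\varepsilon\}\subseteq\mathfrak S^n_\varepsilon(x),\qquad \mathcal Q^n_\varepsilon(x)=\{R_n(x,\cdot)\le\varepsilon\}.\tag{2}$$

**Lemma 2.1** *Let $K$ be compact and let $L_3)$ and $L_6)$ hold. If $(x_n,u_n)\to(x,u)$ in $H\times K$, then $R_n(x_n,u_n)\to R(x,u)$.*

**Proof.** Put $C_n=S_n(x_n,u_n)$ and $C=S(x,u)$. Up to sign, each component of $R_n(x_n,u_n)$ equals $\sup_{C_n}\varphi_n$, where

$$\varphi_n(w)=\langle A_n(x_n,u_n),u_n-w\rangle\qquad\text{or}\qquad\varphi_n(w)=-\|u_n-w\|.$$

Let $\varphi$ be the corresponding function for $A$ and $(x,u)$. By $L_6)$, $\varphi_n(w_n)\to\varphi(w)$ whenever $w_n\to w$.

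Every $w\in C$ is a limit of points $w_n\in C_n$, so $\sup_C\varphi\le\liminf_n\sup_{C_n}\varphi_n$. Conversely, let $b<\limsup_n\sup_{C_n}\varphi_n$. For infinitely many $n$ there is $w_n\in C_n$ with $\varphi_n(w_n)>b$. These points have a cluster point $w$, which lies in $C$ by $L_3)$. Hence $\sup_C\varphi\ge\varphi(w)\ge b$. $\square$

## 3 Approaching the security value

We first show why the boundedness of the approximate reactions needs attention.

**Example 3.1** Let $X=H=\{0\}$, $K=[0,+\infty[$, $S_n(x,u)=S(x,u)=\{u\}$, $A_n=A=1$, $f_n(x,u)=u/n$ and $f=0$. Every $u\in K$ is a reaction, so $\omega_\varepsilon=0$ and $\omega^n_\varepsilon=+\infty$.

Conditions $L_3)$, $L_6)$ and $U_5)$ hold. The maps $S_n$ are convex-valued and locally bounded uniformly in $n$, and $\langle A_n(x,u),u\rangle=u$ is coercive uniformly in $n$. Thus the hypotheses of Propositions 4.2 and 4.3 of [7] are met, while their conclusion $\limsup_n\omega^n_\varepsilon\le\omega_\varepsilon$ is false.

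The upper-level assumptions exclude such data.

**Lemma 3.1** *If $U_1)$, $U_3)$ and $U_5)$ hold, then $K$ is compact.*

**Proof.** Fix $x\in H$, take $(x_n)_n$ from $U_5)$, and let $u\in K$. If $f(x,u)\ge0$, then $u\in Y_0$. If $f(x,u)<0$, then $f_n(x_n,u)<0$ for large $n$, so $u$ lies in the projection of $W_0$ on $\mathbb R^h$. The closed set $K$ is thus covered by two bounded sets. $\square$

**Theorem 3.1** *Let $L_3)$, $L_6)$, $U_1)$, $U_3)$, $U_4)$ and $U_5)$ hold. Then:*

*(a) $\omega\le\liminf_n\sigma^n_\varepsilon$ for every $\varepsilon>0$;*

*(b) for every real $a>\omega$ there is $k\in\mathbb N$ such that $\omega^n_\varepsilon\le a$ whenever $n\ge k$ and $0<\varepsilon\le(1/k,1/k)$.*

*Consequently,*

$$\omega=\lim_{\varepsilon\to0}\liminf_n\sigma^n_\varepsilon=\lim_{\varepsilon\to0}\limsup_n\sigma^n_\varepsilon=\lim_{\varepsilon\to0}\liminf_n\omega^n_\varepsilon=\lim_{\varepsilon\to0}\limsup_n\omega^n_\varepsilon.\tag{3}$$

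**Proof.** By Lemma 3.1, $K$ is compact, so Lemma 2.1 applies.

(a) Let $a>\liminf_n\sigma^n_\varepsilon$ be real. For infinitely many $n$ there is $x_n\in H$ such that $f_n(x_n,\cdot)<a$ on $\mathfrak S^n_\varepsilon(x_n)$. This set contains $\mathcal Q_n(x_n)$ and so is nonempty. By $U_3)$ we may pass to a subsequence along which $x_n\to x\in H$.

Let $u\in\mathcal Q(x)$. Then $R_n(x_n,u)\to R(x,u)\le0<\varepsilon$. By (2), eventually $u\in\mathfrak S^n_\varepsilon(x_n)$, and hence $f_n(x_n,u)<a$. Now $U_4)$ gives $f(x,u)\le a$. Since $u\in\mathcal Q(x)$ was arbitrary, $\omega\le a$.

(b) Choose $x\in H$ with $f(x,\cdot)<a$ on $\mathcal Q(x)$, and take $(x_n)_n$ from $U_5)$. If no $k$ has the stated property, then for every $k$ there are $n_k\ge k$ and $u_k\in K$ with

$$R_{n_k}(x_{n_k},u_k)\le(1/k,1/k),\qquad f_{n_k}(x_{n_k},u_k)>a.$$

Pass to a subsequence along which $n_k$ increases strictly and $u_k\to u\in K$. Lemma 2.1 gives $R(x,u)\le0$, that is, $u\in\mathcal Q(x)$. But $U_5)$ gives $f(x,u)\ge a$, contrary to the choice of $x$.

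Finally, $\sigma^n_\varepsilon\le\omega^n_\varepsilon$. So the four inner limits in (3) are at least $\omega$ by (a). By (b), they are at most any given real $a>\omega$ once $\varepsilon$ is small. $\square$

**Remark 3.1** Theorem 3.1 contains both versions of [7, Proposition 4.4]. The assumptions labelled $L_0)$, $L_1)$, $L_2)$, $L_4)$, $L_7)$ and $U_2)$ there are not used, and neither is the convexity of $K$. Part (b) also says more than the upper estimate in (3), since it allows $n\to\infty$ and $\varepsilon\to0$ at unrelated rates.

### The case of variational inequalities

When the constraints do not depend on $u$, [7, Proposition 4.5] omits $U_1)$, so $K$ may be unbounded. The same proof covers this case.

**Corollary 3.1** *Suppose that $S$ and $S_n$ do not depend on $u$, that every $S(x)$ is bounded and that every $S_n(x)$ is convex. If $L_3)$, $L_6)$, $U_3)$, $U_4)$ and $U_5)$ hold, then so do all the conclusions of Theorem 3.1.*

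**Proof.** Let $x_n\to x$ in $H$ and let $B$ be an open ball containing $S(x)$. We recall the standard argument (see [11, Chapter 4]) showing that $S_n(x_n)\subseteq B$ for large $n$. By $L_3)$, $S_n(x_n)$ eventually meets $B$. If it also met the complement of $B$ infinitely often, then by convexity it would meet the sphere $\partial B$ infinitely often. By $L_3)$, this would give a point of $S(x)$ on $\partial B$, which is impossible.

Assumption $U_1)$ served only to make $K$ compact. Compactness served only to obtain cluster points of $(w_n)$ in Lemma 2.1 and of $(u_k)$ in part (b). Now, eventually, $w_n\in B$ and $d(u_k,B)\le1/k$. Since $K$ is closed, both cluster points exist in $K$. $\square$

The hypotheses of [7, Proposition 4.5] imply those of the corollary, because the subcontinuity of $S$ required there makes each $S(x)$ bounded.

## 4 Behavior at a fixed tolerance

The lower and upper limits in (3) cannot be replaced by limits for all small $\varepsilon$.

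**Example 4.1** Let $X=H=\{0\}$, $K=[0,1]$, $S_n=S\equiv K$ and $f_n(x,u)=f(x,u)=u$. Define a continuous nondecreasing function $\psi$ on $[0,1]$ by

$$\psi(0)=0,\qquad\psi(1)=1,\qquad\psi=16^{-j}\ \text{ on }[4^{-j},2\cdot4^{-j}]\quad(j\ge1),$$

with affine interpolation on the remaining intervals. Since $\psi(u)\le16u^2$, the function $A(x,u)=\psi(u)/u$, with $A(x,0)=0$, is continuous. Put $A_n=\theta_nA$, where $\theta_n=1+(-1)^n/(n+1)$.

The sets $H$ and $K$ are compact, the constraint set is fixed and convex, and the functions are continuous and converge uniformly. So both lists of assumptions in [7, Proposition 4.4] are satisfied. Moreover $R_n(x,u)=(\theta_n\psi(u),0)$ and $\mathcal Q_n(0)=\mathcal Q(0)=\{0\}$.

Take $\varepsilon_1=16^{-j}$ and any $\varepsilon_2>0$. For even $n$ we have $\theta_n>1$, so $\mathcal Q^n_\varepsilon(0)\subseteq[0,4^{-j}[$ and $\sigma^n_\varepsilon\le\omega^n_\varepsilon\le4^{-j}$. For odd $n$ we have $\theta_n<1$, so $2\cdot4^{-j}\in\mathfrak S^n_\varepsilon(0)$ and $\omega^n_\varepsilon\ge\sigma^n_\varepsilon\ge2\cdot4^{-j}$. Neither sequence converges.

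Such tolerances are exceptional.

**Proposition 4.1** *Under the assumptions of Theorem 3.1, for $0<\eta<\varepsilon$ one has*

$$\omega_\eta\le\liminf_n\sigma^n_\varepsilon\le\limsup_n\omega^n_\varepsilon\le\omega_\varepsilon.\tag{4}$$

*For each $e>0$ in $\mathbb R^2$ and all but countably many $t>0$, both $(\sigma^n_{te})_n$ and $(\omega^n_{te})_n$ converge to $\omega_{te}$.*

**Proof.** In the proof of part (a), take $u\in\mathcal Q_\eta(x)$ instead of $u\in\mathcal Q(x)$. Then $R(x,u)\le\eta<\varepsilon$, and the same lines give the first inequality. The second is immediate.

For the third, let $a>\omega_\varepsilon$ be real. Choose $x$ with $f(x,\cdot)<a$ on $\mathcal Q_\varepsilon(x)$, and take $(x_n)_n$ from $U_5)$. If $\omega^n_\varepsilon>a$ for infinitely many $n$, pick for those $n$ a point $u_n\in\mathcal Q^n_\varepsilon(x_n)$ with $f_n(x_n,u_n)>a$. By Lemma 2.1 and $U_5)$, a cluster point $u$ satisfies $R(x,u)\le\varepsilon$ and $f(x,u)\ge a$. This contradicts the choice of $x$.

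The function $t\mapsto\omega_{te}$, with values in $[-\infty,+\infty]$, is nondecreasing, so it has at most countably many discontinuities. At a continuity point $t$, apply (4) with $\varepsilon=te$ and $\eta=se$, and let $s\uparrow t$. $\square$

## 5 Concluding remarks

Under the six assumptions of Section 2, formula (1) holds in the form (3). It also holds with ordinary inner limits when $\varepsilon$ tends to zero outside a set that meets each ray in at most countably many points. Example 4.1 shows that some exceptional set must be allowed.

The proof of Theorem 3.1 uses the lower-level problem only through (2), the convergence of the residuals and the nonemptiness of the approximate reaction sets. Finite dimension enters through the compactness of closed bounded sets, and we make no claim about infinite-dimensional followers.
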